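# Minimax rates and confidence intervals over all designs in non-periodic inverse regression: the curvature of spectral zeros

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider inverse regression with convolution on $\mathbb R^d$, where the $n$ design points may be placed anywhere, even sequentially. For signals in a weighted Sobolev ball we ask for the smallest pointwise risk and the shortest honest confidence intervals on a fixed cube. We determine both up to constants (up to a logarithm in one boundary case) for smooth, mildly ill-posed transfer functions that vanish to constant order on a uniformly smooth manifold. This requires a condition on the normals, which is automatic for $d\le2$ and for compact zero sets. The exponent depends on the number of non-zero principal curvatures of the zero set. For sufficiently smooth planar signals without a tail condition, it is $1/6$ for motion blur and $1/8$ for defocus. In the same setting we find how fast the design region has to grow. For analytic transfer functions in the plane with two-sided polynomial bounds at infinity, we obtain the exponent for arbitrary zeros from their Puiseux expansions.

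**Keywords:** Confidence intervals, Deconvolution, Inverse problems, Minimax rates, Optimal design.

## 1 Introduction

Consider observations $(z_i,Y_i)$, $i=1,\dots,n$, which follow the model

$$Y_i=g(z_i)+\epsilon_i,\qquad g=\Psi*\theta. \tag{1}$$

Here $\Psi$ is a known finite real measure on $\mathbb R^d$, the errors are i.i.d. $\mathcal N(0,\sigma^2)$, and $\theta$ is to be recovered on $D=[0,1]^d$. Bissantz and Birke (2008) studied this model without the customary assumption that $\theta$ is periodic. They observed that $\theta(x)$ may then depend on values of $g$ arbitrarily far from $x$, and therefore used a grid on $[-1/a_n,1/a_n]^d$ with $a_n\to0$. The width of their confidence intervals carries a factor $a_n^{-d/2}$. The same device underlies Birke et al. (2010), Hildebrandt et al. (2014) and Proksch et al. (2015). It leaves open how much non-periodicity really costs, how far out one must observe, and where the observations should go.

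In this paper we answer these questions for two classes of mildly ill-posed problems, with lower bounds that cover all sequential designs. The answer is governed by the zero set $Z$ of the Fourier transform $\Phi$ of $\Psi$. Let $\theta$ have Sobolev smoothness $s$ and a tail weight of order $r\ge0$, and let $\Phi$ be smooth and decay with order $\beta$. Suppose that $\Phi$ vanishes to order $m$ on a uniformly smooth manifold $Z$ of codimension $k$, whose second fundamental forms have maximal rank $\rho$ and whose normals span a space of dimension $k+\rho$. Then the minimax risk and the minimax length of confidence intervals have order $n^{-\gamma}$, where

$$\gamma=\min\Big\{\frac{2s-d}{4s+4\beta},\ \frac{2r+k}{2(2r+k+2m+\rho)}\Big\},$$

up to a logarithm if the two terms coincide. The first term is the classical exponent. It is the only one if $Z$ is empty, so the factor $a_n^{-d/2}$ is then avoidable. The second term is the price of observing an unbounded domain with finitely many points. A signal whose spectrum lies within $1/T$ of $Z$ can be large on $D$ while its blurred image is spread thinly over about $T^{k+\rho}$ unit cubes, and the design has to cover them.

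For $d=2$ we also remove all regularity conditions on $Z$, provided that $\Phi$ is analytic and obeys two-sided polynomial bounds at infinity. This gives the minimax exponent for every compactly supported planar kernel that satisfies the ordinary smoothness assumption of Bissantz and Birke (2008).

The closest earlier work is of two kinds. Biedermann et al. (2011) optimise the design for given regularised estimators in indirect regression, and Abramovich et al. (2013) obtain minimax rates for one-sided convolution on a growing interval. Zeros of $\Phi$ were studied in the periodic white noise model by Johnstone and Raimondo (2004), and in univariate density deconvolution by Hall and Meister (2007), Meister (2008) and Belomestny and Goldenshluger (2021). In the last two papers the tails of the signal determine the effect of the zeros. In none of these works on zeros is there a design to choose, and curvature does not occur. We are not aware of earlier lower bounds over all designs in model (1).

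Several of our tools are classical. We use two-point bounds as in Donoho (1994) and Low (1997), and allocate observations in the spirit of Elfving (1952). Waves with spectrum on a manifold were analysed by Littman (1963) and Agmon and Hörmander (1976). In the plane we decompose along Puiseux roots as in Phong and Stein (1997), and cut curved cells into flat ones as in Seeger et al. (1991).

Section 2 contains the estimator and the assumptions. Regular zeros are treated in Section 3 and arbitrary planar zeros in Section 4. Section 5 gives examples, and the proofs are collected in the appendix.

## 2 Preliminaries. Notation, estimator and assumptions

**Notation.** Write $\Phi_f(\omega)=\int e^{i\omega\cdot x}f(x)\,dx$ and let $M^\vee$ be the inverse transform of $M$. Put $\Phi=\Phi_\Psi$, $Z=\{\Phi=0\}$ and $\langle x\rangle=(1+|x|^2)^{1/2}$. For real $t$ let $\|M\|_{H^t}=\|\langle x\rangle^tM^\vee\|_2$. Fix $s>d/2$, $r\ge0$, $L>0$ and $0<\alpha<1/2$. The signal is real and belongs to

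$$\Theta=\{\theta:\|\theta\|_{s,r}\le L\},\qquad \|\theta\|_{s,r}=\|\langle\omega\rangle^s\Phi_\theta\|_{H^r}=\|\langle x\rangle^r(1-\Delta)^{s/2}\theta\|_2 .$$

For $r=0$ this is an ordinary Sobolev ball. Constants in $\lesssim$ and $\asymp$ may depend on $\Psi,d,s,r,L,\sigma,\alpha$ and on orders of differentiation, but not on $n$ or on scale parameters.

A *design* chooses each $z_i\in\mathbb R^d$ as a function of the earlier observations and an independent random variable. One design has to serve all $x\in D$. We study

$$\mathcal E_n=\inf\ \sup_{x\in D,\,\theta\in\Theta}\big(E_\theta|\hat\theta(x)-\theta(x)|^2\big)^{1/2},\qquad \mathcal L_n=\inf\ \sup_{x\in D,\,\theta\in\Theta}E_\theta|I(x)| .$$

The first infimum is over all designs and estimators. The second is over all designs and all intervals that are *honest*, that is, $P_\theta(\theta(x)\in I(x))\ge1-\alpha$ for every $x\in D$ and $\theta\in\Theta$.

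**The estimator.** Let $\chi$ be a smooth function which equals one near $Z$ and outside a compact set. Draw the $z_i$ independently from a density $\xi$, and set

$$\hat\theta_n(x)=\frac1n\sum_{i=1}^nY_i\,\frac{K(x-z_i)}{\xi(z_i)},\qquad K=\operatorname{Re}\Big(\frac{1-\chi}{\Phi}\Big)^\vee . \tag{2}$$

Unless stated otherwise, $\xi$ follows the local size of $K$:

$$\xi(z)=\frac{\|K\|_{L^2(-j+[-1,1]^d)}}{[K]}\ \text{ on } j+[0,1)^d,\ j\in\mathbb Z^d,\qquad [K]=\sum_{j\in\mathbb Z^d}\|K\|_{L^2(j+[-1,1]^d)} . \tag{3}$$

Lemma 6 below bounds the root mean squared error of (2), uniformly over $D$ and $\Theta$, by

$$B_n=C\big(\|\langle\omega\rangle^{-s}\chi\|_{H^{-r}}+n^{-1/2}[K]\big). \tag{4}$$

By Chebyshev's inequality the intervals

$$I_n(x)=\big[\hat\theta_n(x)-\alpha^{-1/2}B_n,\ \hat\theta_n(x)+\alpha^{-1/2}B_n\big] \tag{5}$$

are honest for every $n$.

**Assumptions.** The first assumption makes the problem mildly ill-posed.

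**Assumption 1.** $\Phi$ is smooth and $|\partial^\nu\Phi|\lesssim w$ for each multi-index $\nu$, where $w>0$ satisfies $w(\omega)\asymp w(\omega')$ for $|\omega-\omega'|\le1$. For some $\beta\ge0$ we have $w\gtrsim\langle\omega\rangle^{-\beta}$ everywhere, and $w\lesssim\langle\omega\rangle^{-\beta}$ on a non-empty open cone.

We call $Z$ *uniformly smooth of codimension* $k$ if the following holds for some $r_0>0$. In each ball of radius $r_0$ centred on $Z$ there are orthonormal coordinates $(u,v)\in\mathbb R^{d-k}\times\mathbb R^k$ in which $Z$ is a graph $v=h(u)$, and each derivative of $h$ of positive order is bounded uniformly over the balls. On the concentric ball of radius $r_0/3$ we then have $\operatorname{dist}(\omega,Z)\asymp|v-h(u)|$.

**Assumption 2.** Either $|\Phi|\asymp w$, or $Z$ is non-empty and uniformly smooth of codimension $k\in\{1,\dots,d\}$, and $|\Phi|\asymp w\min\{1,\operatorname{dist}(\cdot,Z)\}^m$ for an integer $m\ge1$.

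Let $\rho$ be the largest rank of the Hessian of $\eta\cdot h$, over all points of $Z$ and all $\eta\in\mathbb R^k$. For a hypersurface this is the largest number of non-zero principal curvatures. Let $V$ be the linear span of all normal vectors of $Z$.

**Assumption 3.** If $Z\neq\emptyset$, then $q:=\dim V$ equals $k+\rho$.

The normal map $(u,\eta)\mapsto(-Dh(u)^T\eta,\eta)$ takes values in $V$ and has maximal rank $k+\rho$. Thus always $q\ge k+\rho$, and Assumption 3 holds if $\rho=d-k$. This is the case when $Z$ has a compact component: every vector is normal at a point where the corresponding linear form is maximal, and Sard's theorem applies. Assumption 3 also holds whenever $d\le2$. The only remaining case there is $k=1$, $\rho=0$, in which $Z$ consists of disjoint, hence parallel, lines.

## 3 Minimax rates and confidence intervals for regular zeros

### 3.1 The minimax rate

Define

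$$p_\infty=\frac{2\beta+d}{2s-d},\qquad p_Z=\frac{2m+\rho}{2r+k},\qquad p=\max\{p_\infty,p_Z\},\qquad\gamma=\frac1{2+2p},$$

with $p_Z=0$ if $Z$ is empty.

**Theorem 1.** *Let Assumptions 1–3 hold. If $p_\infty\ne p_Z$, then*

$$\mathcal E_n\asymp\mathcal L_n\asymp n^{-\gamma}.$$

*If $p_\infty=p_Z$, both quantities are $\gtrsim n^{-\gamma}$ and $\lesssim n^{-\gamma}\log n$. The upper bounds are attained by (2), (3) and (5) for a suitable $\chi$.*

In particular, sequential sampling does not improve the exponent. The lower bounds do not use Assumption 3, and the bound on the expected length holds already at $\theta=0$. The upper bounds use only the mean and variance of the errors.

The cut-off $\chi$ depends on $s$ and $r$, and (5) also requires bounds for $L$ and $\sigma$. The design can be freed from all of these at a logarithmic cost. Let $z_V$ and $z_\perp$ be the projections of $z$ onto $V$ and $V^\perp$.

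**Corollary 2.** *Let Assumptions 1–3 hold and $Z\ne\emptyset$. With the design density*

$$\xi(z)\propto\langle z_V\rangle^{-q}\langle z_\perp\rangle^{-d}\,1\{|z|\le n\},$$

*the upper bounds of Theorem 1 hold with $n/\log n$ in place of $n$.*

For $q=d$ this design puts about the same number of points into each dyadic shell.

### 3.2 The design region and equispaced designs

The next result says how fast $1/a_n$ has to grow.

**Theorem 3.** *Let Assumptions 1–3 hold, and admit only designs in $[-n^\vartheta,n^\vartheta]^d$ for a fixed $\vartheta>0$. If $Z=\emptyset$, the minimax risk and length are still of order $n^{-\gamma}$. If $Z\neq\emptyset$, both equal*

$$n^{-\min\{\gamma,\ \vartheta(r+k/2)\}+o(1)} .$$

In the presence of zeros the optimal exponent therefore requires $\vartheta\ge\gamma/(r+k/2)$. Covering such a region evenly is usually wasteful.

**Theorem 4.** *Let Assumptions 1 and 2 hold and $Z\ne\emptyset$. Consider designs which, for some deterministic $R=R_n\ge1$, lie in $[-R,R]^d$ and put $O(n/R^d)$ points into every unit cube. Whatever $R_n$ is, the maximal risk of any estimator and the maximal expected length of any honest intervals are $\gtrsim n^{-1/(2+2p_{\rm grid})}$, where*

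$$p_{\rm grid}=\max\Big\{p_\infty,\frac{2m-k}{2r+k}\Big\}+\frac d{2r+k}.$$

We have $p_{\rm grid}>p$ unless both $\rho=d-k$ and $p_\infty\le(2m-k)/(2r+k)$. Outside this range, and under Assumption 3, equispaced designs lose a power of $n$ for every choice of $a_n$.

## 4 Arbitrary zeros in the plane

We now allow crossings, cusps, varying multiplicities and degenerate isolated zeros.

**Assumption 4.** We have $d=2$, the complex-valued function $\Phi$ is real-analytic, Assumption 1 holds with $w=\langle\omega\rangle^{-\beta}$, and $|\Phi|\gtrsim w$ outside a compact set.

If $\Psi$ has compact support, then $\Phi$ is analytic and each $\partial^\nu\Phi$ is the convolution of $\Phi$ with a Schwartz function. Assumption 4 then follows from the condition $|\omega|^\beta\Phi(\omega)\to C\ne0$ of Bissantz and Birke (2008).

Fix $\omega_0\in Z$ and let $m$ be the order of vanishing there. Choose orthonormal coordinates $(u,v)$ centred at $\omega_0$ with $\partial_v^m\Phi(0,0)\ne0$. By the theorems of Weierstrass and Puiseux, for small $u>0$ and small $v$,

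$$\Phi(u,v)=U(u,v)\prod_{i=1}^m\big(v-v_i(u)\big). \tag{6}$$

Here $U$ is analytic near the origin with $U(0,0)\ne0$, and the $v_i(u)=O(u)$ are convergent complex power series in a fractional power of $u$. Write $\operatorname{ord}$ for the leading exponent of such a series, with $\operatorname{ord}0=\infty$, and put

$$\psi_j=\operatorname{Re}v_j,\qquad \tau_j=\operatorname{ord}\operatorname{Im}v_j,\qquad c_j=2+\operatorname{ord}\psi_j'',\qquad e_j(t)=\sum_{i=1}^m\min\{t,\operatorname{ord}(v_i-v_j)\}.$$

The half-plane $u<0$ is treated in the same way after reflection. The *local exponent* is

$$p(\omega_0)=\max_j\ \sup_{1\le t\le\tau_j,\ t<\infty}\ \frac{2e_j(t)+(t-c_j)_+}{1+(2r+1)t}, \tag{7}$$

where the maximum runs over the roots in both half-planes. The quotient is piecewise monotone, so only finitely many values of $t$ and the limit $t\to\infty$ need to be examined. The term $(t-c_j)_+$ measures the bending of the root, even if the root is not real.

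**Theorem 5.** *Let Assumption 4 hold and put $p^*=\max\{p_\infty,\sup_{\omega_0\in Z}p(\omega_0)\}$, with $\sup\emptyset=0$. Then $\mathcal E_n$ and $\mathcal L_n$ both equal*

$$n^{-1/(2+2p^*)+o(1)} .$$

*This exponent is attained by (2), (3) and (5) for a suitable $\chi$.*

Theorem 5 identifies the exponent only, and singular zero sets in dimension $d\ge3$ remain open.

## 5 Examples

### 5.1 Motion blur and defocus

Let $\Psi$ be uniform on the unit ball of a $q$-dimensional subspace, and let $\omega'$ be the projection of $\omega$ onto that subspace. Then $\Phi(\omega)=c\,J_{q/2}(|\omega'|)/|\omega'|^{q/2}$. The positive zeros of the Bessel function are simple. Together with the asymptotic expansions of $J_{q/2}$ and its derivatives, this gives Assumptions 1–3 with

$$w=\langle\omega'\rangle^{-(q+1)/2},\qquad\beta=\frac{q+1}2,\qquad k=m=1,\qquad\rho=q-1 .$$

Table 1 shows the two planar cases.

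| Blur | $p_\infty$ | $p_Z$ | $\gamma$ for $s=4$, $r=0$ | $\gamma$ for $s=3$, $r=1$ |
|---|---|---|---|---|
| Motion ($q=1$) | $2/(s-1)$ | $2/(2r+1)$ | $1/6$ $(1/8)$ | $1/4$ $(3/16)$ |
| Defocus ($q=2$) | $5/(2s-2)$ | $3/(2r+1)$ | $1/8$ $(1/8)$ | $2/9$ $(6/35)$ |

*Table 1: Minimax exponents for $d=2$. In parentheses, the upper limit from Theorem 4 on the exponent of equispaced designs.*

The white noise model does not show this difference. For $r=0$ its minimax squared error is of order $\int(\langle\omega\rangle^{2s}+n|\Phi|^2)^{-1}d\omega$ (Donoho, 1994). For $s>7/2$ this gives the rate $n^{-1/4}$ for both blurs.

### 5.2 Singular zeros

Table 2 evaluates (7). The last two rows differ only by an area-preserving change of variables, but their exponents are different.

| Local form of $\Phi$ | $p(\omega_0)$ |
|---|---|
| $u+iv$ | $1/(r+1)$ |
| $v^2-u^2$ | $2/(r+1)$ |
| $v^2-u^3$ | $\max\{12/(6r+5),\ 3/(2r+1)\}$ |
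| $v^2+u^{2l}$, $l\ge3$ | $4l/(1+(2r+1)l)$ |
| $(v-u^2)^2+u^{2l}$, $l\ge3$ | $(5l-2)/(1+(2r+1)l)$ |

*Table 2: Local exponents of some planar zeros.*

## 6 Appendix: Proofs

Fix an integer $N\ge\max\{1,r/2\}$. By Hölder's inequality, bounds in $L^2$ and $H^{\pm2N}$ interpolate to bounds in $H^{\pm r}$. In any dimension, $\varphi$ denotes a smooth radial function with $0\le\varphi\le1$, equal to one on the unit ball and to zero outside the ball of radius 2.

We also need a cut-off with vanishing moments. On $\mathbb R^k$ put

$$\kappa=\Delta^N\kappa^\sharp,\qquad\kappa^\sharp(v)=c\,|v|^{2N}\varphi(v),$$

with $c$ chosen so that $\kappa=1$ on the unit ball. Throughout, $J$ is an arbitrarily large integer.

**Lemma 6.** *The estimator (2) with design (3) has root mean squared error at most (4), uniformly over $x\in D$ and $\theta\in\Theta$.*

*Proof.* Since $g$ is real, $E\hat\theta_n(x)=K*g(x)=\theta(x)-\operatorname{Re}(\chi\Phi_\theta)^\vee(x)$. Write $\chi\Phi_\theta=(\langle\omega\rangle^{-s}\chi)(\langle\omega\rangle^s\Phi_\theta)$. The convolution theorem and the Cauchy–Schwarz inequality bound the bias by $C\langle x\rangle^rL\|\langle\omega\rangle^{-s}\chi\|_{H^{-r}}$.

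As $s>d/2$, the function $g$ is bounded uniformly over $\Theta$. The variance is at most

$$\frac{\sigma^2+\|g\|_\infty^2}{n}\int\frac{K(x-z)^2}{\xi(z)}\,dz . \tag{8}$$

For $z\in j+[0,1)^d$ we have $x-z\in-j+[-1,1]^d$, so the integral is at most $[K]^2$. □

**Lemma 7.** *Let $f$ be complex-valued with $\|f\|_{s,r}\lesssim1$ and $|f(0)|\gtrsim\delta$, and put $g_f=\Psi*f$. Suppose that a design satisfies*

$$E_0\sum_{i=1}^n\int_D|g_f(z_i-x)|^2dx\lesssim1, \tag{9}$$

*where $E_0$ refers to $\theta=0$. Then under this design every estimator has maximal risk $\gtrsim\delta$, and all honest intervals have $\sup_{x\in D}E_0|I(x)|\gtrsim\delta$. Condition (9) holds for every design if $\min\{\|g_f\|_2,\|g_f\|_\infty\}\lesssim n^{-1/2}$.*

*Proof.* After multiplying $f$ by a unimodular constant and taking the real part, we may assume that $f$ is real. For small $c>0$ all functions $\theta_x=cf(\cdot-x)$, $x\in D$, lie in $\Theta$. The sampling rule is the same under both hypotheses, so the chain rule gives

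$$\mathrm{KL}(P_0,P_{\theta_x})=\frac{c^2}{2\sigma^2}E_0\sum_ig_f(z_i-x)^2 .$$

By (9) this is $O(c^2)$ for some $x\in D$. For small $c$, Pinsker's inequality then bounds the total variation distance by $(1-2\alpha)/2$.

The values of the two signals at $x$ are $0$ and $cf(0)$, so Le Cam's two-point bound gives the first claim. An honest interval contains both values with $P_0$-probability at least $(1-2\alpha)/2$, which gives the second. The last claim holds because $D$ has volume one. □

**Lemma 8.** *(a) Under Assumption 1, for every small $\delta$ there is $f$ with $\|f\|_{s,r}\lesssim1$, $|f(0)|\gtrsim\delta$ and $\|g_f\|_2\lesssim\delta^{1+p_\infty}$.*

*(b) Let Assumptions 1 and 2 hold with $Z\ne\emptyset$. For every large $T$ and $\delta=T^{-r-k/2}$ there is $f$ with $\|f\|_{s,r}\lesssim1$, $|f(0)|\gtrsim\delta$ and*

$$\|g_f\|_\infty\lesssim\delta^{1+p_Z},\qquad\|g_f\|_2\lesssim\delta^{1+(2m-k)/(2r+k)},\qquad\sup_{|y|\le cT}|g_f(y)|\lesssim T^{-J}.$$

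*Proof.* (a) Let $A\ge0$ be a non-zero smooth bump supported in the cone of Assumption 1, away from the origin. Take $\Phi_f=\lambda^{-s-d/2}A(\omega/\lambda)$ with $\lambda^{-s+d/2}=\delta$. Then $\|f\|_{s,r}\lesssim1$, $f(0)\asymp\delta$ and $\|g_f\|_2\lesssim\lambda^{-s-\beta}=\delta^{1+p_\infty}$.

(b) Use graph coordinates centred at a point of $Z$ where the rank $\rho$ is attained. Shifting the origin contributes only unimodular factors to $f$ and $g_f$. By Taylor's formula there are smooth $c_\nu$ with

$$Q_T(u,t):=T^m\Phi\big(u,h(u)+t/T\big)=\sum_{|\nu|=m}c_\nu(u,t/T)\,t^\nu .$$

Let $P(u,t)=\sum c_\nu(u,0)t^\nu$. Assumption 2 gives $|Q_T|\asymp|P|\asymp|t|^m$ when $|u|$ and $|t|/T$ are small.

Let $G$ be the set of $\eta\in\mathbb R^k\setminus\{0\}$ for which the Hessian of $\eta\cdot h$ at $0$ has rank $\rho$. Its minors are polynomials in $\eta$, so $G$ is open and dense. Write $\hat F(\eta)=\int e^{-i\eta\cdot t}F(t)\,dt$. We construct a Schwartz function $F$ on $\mathbb R^k$ with three properties.

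1. $\hat F$ has compact support in $G$. If $k\ge2$, the support lies in an arbitrarily small ball around a point of $G$.
2. The derivatives of $F(t)/Q_T(u,t)$ in $(u,t)$ up to order $2N$ are $O(\langle t\rangle^{-J})$, uniformly in $T$.
3. $\int F(t)/P(0,t)\,dt\ne0$.

If $k=1$, then $G=\mathbb R\setminus\{0\}$. Take $F=t^mF_0$, where $\hat F_0\in C_c^\infty$ equals one near zero. All three properties follow.

If $k\ge2$, fix an integer $l>m+2N$ and consider $S(t)=t_1^l/P(0,t)$. This is not a polynomial, since otherwise $P(0,t)=ct_1^m$ would have non-trivial real zeros. Hence the Fourier transform of $S$ is not supported at the origin. Since $S$ is homogeneous and smooth away from the origin, its Fourier transform is also smooth away from the origin (Hörmander, 1983, Theorem 7.1.18). It is therefore non-zero at some point of the symmetric dense set $G$. So there is $F_0$, with $\hat F_0$ supported as in property 1, such that $\int SF_0\neq0$. Take $F=t_1^lF_0$. Property 2 holds at $t=0$ because $l>m+2N$.

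Let $A\ge0$ be a smooth bump with sufficiently small support around $u=0$, and let $c_0$ be small. Define

$$\Phi_f\big(u,h(u)+t/T\big)=T^{k/2-r}A(u)\,\varphi\Big(\frac t{c_0T}\Big)\frac{F(t)}{Q_T(u,t)} .$$

The Jacobian of this substitution is $T^{-k}$. Property 2 gives $\|\Phi_f\|_2\lesssim T^{-r}$ and $\|\Phi_f\|_{H^{2N}}\lesssim T^{2N-r}$. As the support is bounded, $\|f\|_{s,r}\lesssim1$. By dominated convergence,

$$(2\pi)^dT^{r+k/2}f(0)\to\int A(u)\int\frac{F(t)}{P(u,t)}\,dt\,du .$$

The limit is non-zero by property 3 and continuity in $u$.

Next, $\Phi\Phi_f=T^{k/2-r-m}A(u)\varphi(t/c_0T)F(t)$. Hence $\|g_f\|_2\lesssim T^{-r-m}$, which is the stated $L^2$ bound. Dropping the factor $\varphi$ changes the $L^1$ norm by $O(T^{-J})$. Therefore, uniformly in $y=(y',y'')$ and up to a unimodular factor,

$$g_f(y)=(2\pi)^{-d}\,T^{-r-m-k/2}\,\hat F(y''/T)\int A(u)e^{-i(y'\cdot u+y''\cdot h(u))}du+O(T^{-J}).$$

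The main term vanishes for $|y|\le cT$.

Where it does not vanish, $|y''|\asymp T$ and the Hessian of $y''\cdot h/T$ is uniformly non-degenerate on a fixed $\rho$-dimensional subspace, throughout the support of $A$. Stationary phase in these $\rho$ variables bounds the integral by $CT^{-\rho/2}$, uniformly in $y'$ (Littman, 1963; Stein, 1993, Chapter VIII). Thus $\|g_f\|_\infty\lesssim\delta\,T^{-m-\rho/2}=\delta^{1+p_Z}$. □

**Proof of Theorem 1.** The lower bounds follow from Lemmas 7 and 8. For the upper bounds put $\bar s=s-d/2$ and $\bar r=r+k/2$, and assume first that $Z\ne\emptyset$.

*Step 1: a cut-off around $Z$.* Choose smooth functions $\pi_\ell$, supported in balls of radius $r_0/3$ centred on $Z$, with bounded overlap and uniformly bounded derivatives, such that $\sum\pi_\ell=1$ within distance $r_0/10$ of $Z$. Let $P_\ell=v-h_\ell(u)$ in the corresponding coordinates. For dyadic $T\ge T_0$, with $T_0$ a large constant, put

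$$\chi_T=\sum_\ell\pi_\ell\,\kappa(TP_\ell).$$

Then $\chi_T=1$ where $\operatorname{dist}(\cdot,Z)\le c/T$, and $\chi_T=0$ where $\operatorname{dist}(\cdot,Z)\ge C/T$.

Let $\varphi_1=\varphi$ and $\varphi_\lambda(\omega)=\varphi(\omega/\lambda)-\varphi(2\omega/\lambda)$ for $\lambda=2,4,\dots$. Only $O(\lambda^d)$ balls meet the support of $\varphi_\lambda$. Hence $\|\langle\omega\rangle^{-s}\varphi_\lambda\chi_T\|_2\lesssim\lambda^{-\bar s}T^{-k/2}$.

Now $\kappa(TP_\ell)=T^{-2N}\Delta_v^N\{\kappa^\sharp(TP_\ell)\}$. Pair $\langle\omega\rangle^{-s}\varphi_\lambda\chi_T$ with a function in $H^{2N}$, integrate by parts on each ball, and apply the Cauchy–Schwarz inequality to the sum over the balls. This bounds the $H^{-2N}$ norm by $C\lambda^{-\bar s}T^{-2N-k/2}$. Interpolation gives

$$\|\langle\omega\rangle^{-s}\varphi_\lambda\chi_T\|_{H^{-r}}\lesssim\lambda^{-\bar s}T^{-\bar r}. \tag{10}$$

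*Step 2: the pieces of the inverse.* Put

$$M_{\lambda,T_0}=\frac{\varphi_\lambda(1-\chi_{T_0})}{\Phi},\qquad M_{\lambda,T}=\frac{\varphi_\lambda(\chi_{T/2}-\chi_T)}{\Phi}\quad(T>T_0).$$

The support of $M_{\lambda,T}$ has measure $O(\lambda^dT^{-k})$. On it, $\min\{1,\operatorname{dist}(\cdot,Z)\}\asymp1/T$, so $|\Phi|\asymp wT^{-m}$.

Let $\partial_\perp$ denote derivatives along $V^\perp$. These directions are tangent to $Z$ everywhere, which has two consequences. First, $\partial_\perp P_\ell=0$ on the support of $\pi_\ell\kappa(TP_\ell)$, so $|\partial^\nu\partial_\perp^{\nu'}\chi_T|\lesssim T^{|\nu|}$. Second, $\partial^\nu\Phi$ vanishes on $Z$ for $|\nu|<m$, and therefore so does $\partial^\nu\partial_\perp^{\nu'}\Phi$.

By Taylor's formula, $|\partial^\nu\partial_\perp^{\nu'}\Phi|\lesssim wT^{|\nu|-m}$ on the support of $M_{\lambda,T}$, for all $\nu,\nu'$. The quotient rule yields

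$$|\partial^\nu\partial_\perp^{\nu'}M_{\lambda,T}|\lesssim\lambda^\beta T^{m+|\nu|}.$$

With $W_T(z)=1+|z_V|/T+|z_\perp|$, Plancherel's theorem gives

$$\|W_T^J\,M_{\lambda,T}^\vee\|_2\lesssim\lambda^{\beta+d/2}T^{m-k/2}. \tag{11}$$

The weight $W_T$ varies by a bounded factor on unit cubes, and $\|W_T^{-J}\|_2\asymp T^{q/2}$. By the Cauchy–Schwarz inequality and Assumption 3,

$$[M_{\lambda,T}^\vee]\lesssim\lambda^{\beta+d/2}T^{m+(q-k)/2}=\lambda^{\bar sp_\infty}T^{\bar rp_Z}. \tag{12}$$

*Step 3: summation.* Given a small $\delta$, take a dyadic $\Lambda$ with $\Lambda^{-\bar s}\asymp\delta$. For dyadic $\lambda\le\Lambda$ define

$$c_\lambda=\min\{\lambda,\Lambda/\lambda\}^{\varepsilon}\ \text{ if }p_\infty\ne p_Z,\qquad c_\lambda=\log\Lambda\ \text{ if }p_\infty=p_Z,$$

where $\varepsilon>0$ is small and fixed. In both cases $\sum1/c_\lambda\lesssim1$. Choose dyadic $T_\lambda\ge T_0$ with $T_\lambda^{\bar r}\asymp c_\lambda(\Lambda/\lambda)^{\bar s}$, and put

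$$\chi=1-\varphi(\cdot/\Lambda)+\sum_{\lambda\le\Lambda}\varphi_\lambda\chi_{T_\lambda}.$$

Then $(1-\chi)/\Phi=\sum_{\lambda\le\Lambda}\sum_{T_0\le T\le T_\lambda}M_{\lambda,T}$, and

$$\max_\lambda T_\lambda^{\bar r}\lesssim\delta^{-1}\log(1/\delta). \tag{13}$$

By (10),

$$\|\langle\omega\rangle^{-s}\chi\|_{H^{-r}}\lesssim\Lambda^{-\bar s}\Big(1+\sum1/c_\lambda\Big)\lesssim\delta .$$

By (12), since the sums over $T$ are geometric,

$$[K]\lesssim\sum_{\lambda\le\Lambda}\lambda^{\bar sp_\infty}(\Lambda/\lambda)^{\bar sp_Z}c_\lambda^{p_Z}. \tag{14}$$

If $p_\infty\ne p_Z$ and $\varepsilon$ is small, this is $O(\delta^{-p})$, and we take $\delta=n^{-\gamma}$. If $p_\infty=p_Z$, it is $O(\delta^{-p}\log^{1+p}(1/\delta))$, and we take $\delta=n^{-\gamma}\log n$. In both cases $B_n\lesssim\delta$.

If $Z=\emptyset$, take $\chi=1-\varphi(\cdot/\Lambda)$. Then (11) and (12) hold for $\varphi_\lambda/\Phi$ with $T=1$, and $[K]\lesssim\delta^{-p_\infty}$. □

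**Proof of Corollary 2.** Consider the effect of observing only in a ball of radius $R$, where $R\ge n^{\varepsilon'}\max_\lambda T_\lambda$ for some $\varepsilon'>0$ and $\delta^{-1}$ is at most a power of $n$. By (11), the additional bias is

$$O\Big(\|g\|_\infty\int_{|z|\ge R/2}|K(z)|\,dz\Big)=O(n^{-J}). \tag{15}$$

Since $\gamma<1/2\le\bar r$, (13) allows $R=n$.

The normalising constant of $\xi$ is $O(\log n)$, and $\langle z_V\rangle^{q/2}\langle z_\perp\rangle^{d/2}\lesssim T^{q/2}W_T(z)^d$. By (11) and the triangle inequality, the square root of the integral in (8), taken over $|z|\le n$, is at most $C\sqrt{\log n}$ times the right-hand side of (14). Choose $\delta$ as before, with $n/\log n$ in place of $n$. □

**Proof of Theorem 3.** Let $Z\neq\emptyset$. Apply Lemma 8(b) with $T=Cn^\vartheta$. For large $C$, we have $g_f(z_i-x)=O(T^{-J})$ for every admissible $z_i$ and every $x\in D$. So (9) holds, and Lemma 7 gives the lower bound $n^{-\vartheta\bar r}$. The lower bound $n^{-\gamma}$ follows from Theorem 1.

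Conversely, take $\delta=n^{-\gamma'}$ with $0<\gamma'<\min\{\gamma,\vartheta\bar r\}$ in Step 3. Restrict (3) to the unit cubes inside the admissible region and renormalise. This does not increase the variance bound. By (13) and (15) the additional bias is negligible, so the risk and the length are $O(\delta)$.

If $Z=\emptyset$, then $T=1$ and the same argument applies with $\delta=n^{-\gamma}$. □

**Proof of Theorem 4.** Put $p_0=\max\{p_\infty,(2m-k)/(2r+k)\}$ and $\delta=n^{-1/(2+2p_{\rm grid})}$. If $R\le\delta^{-1/\bar r}$, argue as in the preceding proof with $T=C\delta^{-1/\bar r}$.

Otherwise Lemma 8 provides $f$ with $|f(0)|\gtrsim\delta$ and $\|g_f\|_2\lesssim\delta^{1+p_0}$. The left-hand side of (9) equals

$$E_0\int|g_f(y)|^2\,\#\{i:z_i\in y+D\}\,dy\lesssim nR^{-d}\delta^{2+2p_0}\le n\,\delta^{2+2p_{\rm grid}}=1 .$$

Lemma 7 completes the proof. □

**Proof of Theorem 5.** We work near one $\omega_0\in Z$, in the coordinates of (6). Take a dyadic $u_0$ so small that each non-zero series $H$ among $v_i-v_j$, $\psi_i-v_j$, $\psi_i-\psi_j$, $\operatorname{Im}v_i$ and $\psi_i''$ satisfies

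$$|H(u)|\asymp u^{\operatorname{ord}H},\qquad|u^lH^{(l)}(u)|\lesssim|H(u)|\qquad(0<u\le2u_0,\ l\ge1). \tag{16}$$

*Step 1: lower bound.* By Lemmas 7 and 8(a), it suffices to do the following. For a dense set of the values $t$ in (7), with $p_t$ the quotient there, we find for all small $\delta$ a function $f$ with

$$\|f\|_{s,r}\lesssim1,\qquad|f(0)|\gtrsim\delta,\qquad\|g_f\|_\infty\lesssim\delta^{1+p_t}.$$

For $t=1$ we have $p_t=m/(1+r)$. The choice $\Phi_f=a^{r-1}\varphi((\omega-\omega_0)/a)$ with $a^{1+r}=\delta$ works, since $|\Phi|\lesssim a^m$ on its support.

Now let $1<t<\tau_j$, with $t$ different from all $\operatorname{ord}(v_i-v_j)$. Define $a$ and $b=a^t$ by $a^{1/2}b^{r+1/2}=\delta$. By (6), as $a\to0$,

$$Q_a(u,v):=a^{-e_j(t)}\Phi\big(au,\psi_j(au)+bv\big)\longrightarrow Cu^{e}v^\mu\quad\text{in }C^\infty([1,2]\times[-1,1]).$$

Here $C\ne0$, $e\ge0$, and $\mu\ge1$ is the number of $i$ with $\operatorname{ord}(v_i-v_j)>t$.

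Choose $F_0,F_1\in C_c^\infty(-1,1)$ with $\int F_0=1$, $\int v^\mu F_0=0$ and $\int v^\mu F_1=1$. Then

$$l_a(u)=\frac{\int Q_aF_0\,dv}{\int Q_aF_1\,dv}\longrightarrow0\quad\text{in }C^\infty[1,2].$$

With a non-zero bump $0\le A\in C_c^\infty(1,2)$, put $F_a(u,v)=A(u)\{F_0(v)-l_a(u)F_1(v)\}$ and

$$\Phi_f\big(au,\psi_j(au)+bv\big)=a^{-1/2}b^{r-1/2}F_a(u,v).$$

Then $|f(0)|\asymp\delta$ and $\|\Phi_f\|_2\lesssim b^r$. Each derivative in the original coordinates costs at most $C/b$, because $|\psi_j^{(l)}|\lesssim a^{1-l}$ and $b\le a$. Hence $\|f\|_{s,r}\lesssim1$. Moreover,

$$|g_f(y)|=c\,\delta\,a^{e_j(t)}\Big|\int e^{-i(y_1au+y_2\psi_j(au))}\,\Gamma(u,by_2)\,du\Big|,\qquad\Gamma(u,\eta)=\int Q_aF_a\,e^{-i\eta v}dv .$$

By the choice of $l_a$ we have $\Gamma(u,0)=0$. Thus $|\Gamma|+|\partial_u\Gamma|\lesssim\min\{1,|\eta|\}$, and the integral is bounded.

If $t>c_j$, the second derivative of the phase has modulus $\asymp|\eta|a^{c_j-t}$, where $\eta=by_2$. Van der Corput's lemma then bounds the integral by

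$$C\min\{1,|\eta|\}\,|\eta|^{-1/2}a^{(t-c_j)/2}\le Ca^{(t-c_j)/2}.$$

In both cases $\|g_f\|_\infty\lesssim\delta\,a^{e_j(t)+(t-c_j)_+/2}=\delta^{1+p_t}$.

*Step 2: a Fourier estimate.* Call $M$ *adapted to* $(a,b,\psi)$ if, as a function of $(u/a,(v-\psi(u))/b)$, it has bounded support and bounded derivatives of all orders. If in addition $|\psi^{(l)}|\lesssim a^{c-l}$ for $l\ge2$, then

$$\|M^\vee\|_1\lesssim E:=(1+a^c/b)^{1/2}. \tag{17}$$

To see this, split $M$ smoothly into $O(E)$ parts supported over $u$-intervals of length $a/E$. On each interval, $(\psi-\text{its tangent})/b$ is bounded together with its derivatives in the variable $Eu/a$. So each part is an affine image of a function with bounded support and bounded derivatives. The norm $\|M^\vee\|_1$ is invariant under affine changes of variables, and (17) follows.

*Step 3: the local cut-off.* Here $\kappa$ is one-dimensional. Put $\varphi_*(u)=\{\varphi(u)-\varphi(2u)\}1_{u>0}$, and take a dyadic $a_0\asymp\delta^{1/(1+r)}$. For $|u|\le u_0$,

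$$1=\varphi(u/a_0)+\sum_\pm\ \sum_{a_0<a\le u_0}\varphi_*(\pm u/a),$$

where $a$ is dyadic. We define a cut-off in each of these strips, and treat only the sign $+$.

In the central strip we use $\kappa(v/b_0)$, where $b_0=Ca_0$ is so large that $|v_i|\le b_0/2$ there.

In the strip $a/2\le u\le2a$, each of the finitely many functions $|\operatorname{Im}v_i|$ and $|\psi_i-\psi_l|$ vanishes identically or varies by a bounded factor. By the pigeonhole principle there is $b'$ with

$$a^{1/2}(b')^{r+1/2}\asymp\delta$$

such that each of them is either $\le b'/2$ or $\ge5b'$ on the whole strip. Among the indices with $|\operatorname{Im}v_i|\le b'/2$, the relation $|\psi_i-\psi_l|\le b'/2$ is then an equivalence relation. Choose one index $l$ from each class and put

$$\chi_a=\sum_l\kappa\big((v-\psi_l(u))/b'\big).$$

The summands have disjoint supports. Where $\chi_a\ne1$, we have $|v-v_i|\ge b'/2$ for all $i$.

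Let $\chi_{\omega_0}$ be the sum of these cut-offs, each multiplied by its strip function. Integration by parts in $v$ and interpolation, as for (10), show that each strip contributes $O(\delta)$ to the $H^{-r}$ norm. Hence

$$\|\chi_{\omega_0}\|_{H^{-r}}\lesssim\delta\log(1/\delta). \tag{18}$$

*Step 4: the local inverse.* Let $\pi$ be a smooth function supported in a sufficiently small neighbourhood of $\omega_0$. We claim that

$$\big[(\pi(1-\chi_{\omega_0})/\Phi)^\vee\big]\lesssim\delta^{-p(\omega_0)}\log^{m+1}(1/\delta). \tag{19}$$

Since $(\pi/U)^\vee$ is a Schwartz function, $[(\pi U^{-1}M)^\vee]\lesssim\|M^\vee\|_1$ for every $M$. It therefore suffices to decompose $(1-\chi_{\omega_0})/\prod(v-v_i)$, on the support of $\pi$, into $O(\log^{m+1}(1/\delta))$ pieces $M$ with $\|M^\vee\|_1\lesssim\delta^{-p(\omega_0)}$. Taking $t=1$ in (7) shows that $a_0^{-m}\lesssim\delta^{-p(\omega_0)}$.

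In the central strip, decompose dyadically into $|v|\asymp b$ with $a_0\lesssim b\lesssim1$. The product $\prod(v-v_i)$ is analytic, has modulus $\asymp b^m$ there, and has derivatives of order $|\nu|$ bounded by $Cb^{m-|\nu|}$. So each piece is $b^{-m}$ times a function adapted to $(a_0,b,0)$, and $\|M^\vee\|_1\lesssim a_0^{-m}$.

In the strip $u\asymp a$, use the pieces

$$M=\varphi_*(u/a)\,(1-\chi_a)\prod_{i=1}^m\frac{\varphi_*(|v-v_i|/b_i)}{v-v_i},$$

with dyadic $b'\lesssim b_i\lesssim1$. As $b'\gtrsim\delta^2$, their number is as required. Consider a non-zero piece, and let $b=b_j$ be the smallest $b_i$.

On the support of $M$ we have $|v-\psi_j|\le2b$ and $|\psi_j-v_i|\le4b_i$. By (16), each $(v-v_i)/b_i$ has bounded derivatives in the variables $(u/a,(v-\psi_j)/b)$. At points of the support where a summand $\kappa((v-\psi_l)/b')$ is present, we have $b'\lesssim b\le b_l\lesssim b'$ and $|\psi_j-\psi_l|\lesssim b'$. So this summand has bounded derivatives too. Thus $M\prod b_i$ is adapted to $(a,b,\psi_j)$, and (17) gives

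$$\|M^\vee\|_1\lesssim(1+a^{c_j}/b)^{1/2}\prod_ib_i^{-1}.$$

If $b\ge a$, this is $\lesssim a^{-m}\le a_0^{-m}$.

If $b<a$, then $a^{\tau_j}\lesssim|\operatorname{Im}v_j|\le2b$, so $b\asymp a^t$ for some $t\in[1,\tau_j]$. Also $b_i\gtrsim\max\{b,|v_i-v_j|\}$, whence $\prod b_i\gtrsim a^{e_j(t)}$. By (7) and $b\gtrsim b'$,

$$\|M^\vee\|_1\lesssim a^{-e_j(t)-(t-c_j)_+/2}\lesssim\big(a^{1/2}b^{r+1/2}\big)^{-p(\omega_0)}\lesssim\delta^{-p(\omega_0)} .$$

This proves (19).

*Step 5: conclusion.* The set $Z$ is compact. Choose finitely many $\omega_\ell\in Z$ and functions $\pi_\ell$ as in Step 4 with $\sum\pi_\ell=1$ near $Z$. With $\Lambda^{-\bar s}=\delta$, put

$$\chi=1-\varphi(\cdot/\Lambda)+\sum_\ell\pi_\ell\chi_{\omega_\ell}.$$

Multiplication by $\langle\omega\rangle^{-s}\pi_\ell$ is bounded on $H^{-r}$. By (18), the first term of (4) is $O(\delta\log(1/\delta))$.

The multiplier $(1-\chi)/\Phi$ is the sum of the terms in (19) and of $\{\varphi(\cdot/\Lambda)-\sum\pi_\ell\}/\Phi$. The latter has support of measure $O(\Lambda^2)$, and all its derivatives are $O(\Lambda^\beta)$. As in (12) with $T=1$, it contributes $O(\Lambda^{\beta+1})=O(\delta^{-p_\infty})$ to $[K]$.

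Hence $[K]\lesssim\delta^{-p^*}\log^C(1/\delta)$. The choice $\delta=n^{-1/(2+2p^*)}$ gives $B_n\lesssim\delta\log^Cn$. □
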